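# Skyline with Imprecise Comparisons: Nearly Tight Deterministic Bounds at Optimal Accuracy

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The skyline of $n$ objects with $d$ features consists of the objects that no other object dominates. In the threshold model, features are accessible only through pairwise comparisons, and a comparison of two close values has an arbitrary outcome. Anagnostopoulos, Fazzone, and Vettraino attained the best possible accuracy in this model (a 1-covering, 2-succinct output) with $O(dn^2)$ comparisons in the worst case. They also stated a lower bound of $\Omega(dn^{4/3})$ for $d\ge 2\log_2 n$.

We determine the deterministic cost of this accuracy up to one logarithmic factor. For every $d\ge2$, $O(dn^{3/2}\log n)$ comparisons suffice and $\Omega(dn^{3/2})$ are necessary. For $d\ge3$, we show that deterministic 2-succinct algorithms need $\Omega(n^{3/2})$ comparisons under any finite covering guarantee. Hence the known 2-covering, 2-succinct algorithm is optimal in every fixed dimension $d\ge 3$.

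**Keywords:** Crowdsourcing; skyline algorithms; threshold model; query complexity; tournaments

## 1 INTRODUCTION

A committee that judges applicants on several criteria can disregard anyone who is worse than a competitor on all of them. The applicants who remain form the *skyline*. When the criteria have no numerical scores, the skyline must be inferred from human comparisons, which are expensive and unreliable for similar candidates. The *threshold model* of Ajtai et al. [2] describes this situation: a worker compares two values correctly if they differ by more than a threshold, and may give either answer otherwise.

The exact skyline cannot be recovered from such answers. Anagnostopoulos, Fazzone, and Vettraino [5] therefore introduced two measures of accuracy. An output is *$a$-covering* if every skyline point has an output point that is at most $a$ thresholds worse in every dimension. It is *$b$-succinct* if no output point is more than $b$ thresholds worse than some skyline point in every dimension. The best achievable pair is $(a,b)=(1,2)$.

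Their algorithm SingleDim achieves $(1,2)$ with $O(n^{3/2}+knd)$ comparisons, where the output size $k$ can be as large as $n$. Their algorithm SortedDims achieves $(2,2)$ with $O(dn^{3/2})$ comparisons. Their Theorem 5.1 states a lower bound of $\Omega(dn^{4/3})$ for $d\ge2\log_2 n$; it does not name an accuracy, and its proof is omitted. They ask for the gap to be closed, and expect that this needs progress on the one-dimensional problem. We obtain the exponent $3/2$ without such progress.

**Contributions.** All results concern deterministic algorithms.

1. We give a 1-covering, 2-succinct algorithm of cost $O(n^{3/2}+dn\min\{k,\sqrt n\log n\})$, where $k$ is the size of its output (Theorem 4.4). The worst-case cost of optimal accuracy thus falls from $O(dn^2)$ to $O(dn^{3/2}\log n)$.
2. For every $d\ge2$, we prove that $\Omega(dn^{3/2})$ comparisons are necessary whenever $a<2$ and $b<3$ (Theorem 5.2). Our algorithm is therefore optimal within a factor $O(\log n)$, for all $d\ge 2$.
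3. For $d\ge3$, $b<3$, and any finite $a$, we prove a lower bound of $\Omega(n^{3/2})$, which grows to $\min\{d,n\}^{1/2-o(1)}n^{3/2}$ with the dimension (Theorem 5.3). Accuracy $(2,2)$ therefore costs $\Theta(n^{3/2})$ for each fixed $d\ge3$. Its exact dependence on $d$ remains open.

## 2 RELATED WORK

Asudeh et al. [6] studied skylines from crowdsourced pairwise comparisons. Groz and Milo [9] and Groz et al. [8] treated independent random errors, which repetition can suppress. We know of no improvement to the bounds of [5] for the threshold model.

In one dimension, Ajtai et al. [2] showed that deterministic sorting with error 2 costs $\Theta(n^{3/2})$, and that maximum finding with error 2 costs between $\Omega(n^{4/3})$ and $O(n^{3/2})$. Shen, Sheng, and Wu [12] had obtained these bounds in the language of kings in tournaments. Ismaili Alaoui, Lachish, and Mande [10] recently showed that $O_\varepsilon(n^{4/3})$ queries find a vertex that reaches a $1-\varepsilon$ fraction of a tournament in two steps. Randomized one-dimensional algorithms appear in [1, 2, 13]. The sorting lower bound does not apply directly to skylines, since a skyline algorithm need not produce an order.

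We use several earlier ideas. The translation between accuracy and short paths comes from [2]. Pivots of large out-degree, and adversaries that favor or penalize frequently compared elements, come from [2, 12]. The first and last phases of our algorithm reuse the argument behind SingleDim [5]. Our weights are a standard device for hitting sets, as in online set cover [3]. Our promotion step is an algorithmic use of the covering relation of a tournament [11]. The geometric construction in Theorem 5.3 is a simple variant of one by Alon, Moitra, and Sudakov [4], with a pigeonhole step in the manner of Behrend [7].

## 3 MODEL AND PROBLEM DEFINITION

### 3.1 The Skyline Problem and the Threshold Model

The input is a set $\mathcal U$ of $n\ge2$ points in $\mathbb R^d$, with distinct values in each dimension. A point $x$ *dominates* $y$ if $x_j>y_j$ for all $j\in[d]$. The skyline $\mathcal T$ is the set of undominated points.

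A query names two elements $x,y$ and a dimension $j$, and returns a winner. We rescale all thresholds to 1. The answer is correct if $|x_j-y_j|>1$ and arbitrary otherwise. The *cost* of an algorithm is its number of queries. Our algorithm reuses stored answers, and our adversaries answer repeated queries consistently, so we assume that no query is repeated.

Following [5], a set $\mathcal S\subseteq\mathcal U$ is

- *$a$-covering* if for every $t\in\mathcal T$ some $s\in\mathcal S$ satisfies $s_j\ge t_j-a$ for all $j$;
- *$b$-succinct* if for all $s\in\mathcal S$ and $t\in\mathcal T$ some $j$ satisfies $s_j\ge t_j-b$.

An algorithm has *accuracy $(a,b)$* if its output has both properties for all inputs and all legal answers.

### 3.2 Basic Results on the Threshold Model

Write $x\to_j y$ if $x$ has beaten $y$ in dimension $j$. This implies $x_j\ge y_j-1$. Let $\mathrm{dist}_j(x,y)$ be the length of a shortest directed path of such arcs, or $\infty$ if there is none. We say that

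- $x$ **sweeps** $y$ if $x\to_j y$ for every $j$;
- $x$ **reaches** $y$ if $\mathrm{dist}_j(x,y)\le2$ for some $j$.

Both relations refer to the answers received so far, and persist once they hold. We often use the following observation: *if $s$ sweeps $y$ and $x$ beats $s$ in some dimension, then $x$ reaches $y$.*

**Lemma 3.1.** *Suppose that every element outside $\mathcal S$ is swept by an element of $\mathcal S$, and that every element of $\mathcal S$ reaches all of $\mathcal U$. Then $\mathcal S$ is 1-covering and 2-succinct.*

*Proof.* Sum the inequality $x_j\ge y_j-1$ along the relevant paths. ∎

**Lemma 3.2.** *Run a deterministic algorithm of accuracy $(a,b)$ against arbitrary answers, and let $\mathcal S$ be its output. For every $t\in\mathcal U$:*

1. *some $s\in\mathcal S$ has $\mathrm{dist}_j(s,t)\le a$ for all $j$;*
2. *every $s\in\mathcal S$ has $\mathrm{dist}_j(s,t)\le b$ for some $j$.*

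*Proof.* All answers are legal when all values lie in $[0,1]$, so the run is well defined. Fix $t$ and an integer $M>\max\{a,b\}$. Choose $\varepsilon\in(0,1/2)$ with $(1-\varepsilon)(\lfloor c\rfloor+1)>c$ for both $c=a$ and $c=b$. Choose distinct numbers $\varepsilon_x\in[0,\varepsilon)$ with $\varepsilon_t=0$, and set
$$x_j=-(1-\varepsilon)\min\{\mathrm{dist}_j(x,t),M\}-\varepsilon_x .$$
If $x\to_j y$, then $\mathrm{dist}_j(x,t)\le\mathrm{dist}_j(y,t)+1$, so $y_j-x_j<1$. All the answers are therefore legal for this input, whose skyline is $\{t\}$. For $c\in\{a,b\}$, the inequality $s_j\ge t_j-c=-c$ forces $\mathrm{dist}_j(s,t)\le c$. ∎

In particular, $a<1$ forces $\mathcal S=\mathcal U$, which rules out every finite $b$. Succinctness $b<2$ is also impossible [5, Corollary 3.7]. Thus $(1,2)$ is the optimal accuracy.

The deterministic algorithm 2-Sort uses at most $4n^{3/2}$ comparisons to order $n$ values so that no value exceeds an earlier one by more than 2 [2, Theorem 4.2]. Applying this guarantee to the inputs constructed in the last proof gives the following form.

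**Lemma 3.3.** *With at most $4n^{3/2}$ comparisons in one dimension, 2-Sort orders $\mathcal U$ so that every element reaches all later elements.*

## 4 ALGORITHMS

We fix the order of Lemma 3.3. The words *before* and *after* refer to it. For each element $c$, our algorithm builds a list $L(c)$ of earlier elements that sweep $c$, such that $c$ reaches everything outside the list. If all lists are short, a solution is cheap to extract.

The procedure Scan builds the lists. When an element $y$ is entering too many lists, we remove the owners of those lists. To do so we need an element that sweeps them and reaches all of $\mathcal U$, and the procedure Promote finds one. A weighting scheme keeps the lists short and the removal steps few.

### 4.1 Procedure Scan

Scan receives a set $R$ whose pairs have been compared in all dimensions, and an element $c\notin R$. It orders its queries so that a long search for a win is repaid by the removal of many elements of $R$.

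**Algorithm 1: Scan$(c,R)$**

```
1  L ← ∅
2  while R ≠ ∅ do
3      for t ∈ R and j ∈ [d], let N_j(t) = {t} ∪ {x ∈ R : t →_j x}
4      choose t ∈ R minimizing Σ_j 1/|N_j(t)|
5      compare c with t in the dimensions j, in nondecreasing order
           of |N_j(t)|, stopping at the first win of c
6      if c won in dimension j then R ← R \ N_j(t)
7      else move t from R to L
8  return L
```

Let $H_m=\sum_{i=1}^m 1/i$, with $H_0=0$.

**Lemma 4.1.** *Let $|R|\le g$. Scan returns a set $L\subseteq R$ such that every member of $L$ sweeps $c$, and $c$ reaches every member of $R\setminus L$. Its cost is at most $2dH_g^2+d|L|$.*

*Proof.* Correctness follows from lines 6 and 7. The iterations that end in line 7 cost $d|L|$ in total.

Consider an iteration with $|R|=m$, and fix a dimension $j$. Among any $i$ elements, one beats at least $(i-1)/2$ of the others. So the $i$th smallest of the numbers $|N_j(t)|$, $t\in R$, is at least $i/2$, and $\sum_{t\in R}1/|N_j(t)|\le2H_m$. By averaging, the chosen element $t$ satisfies
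$$\sum_{j=1}^d\frac1{|N_j(t)|}\le\frac{2dH_g}{m}.$$
Suppose that $c$ first wins at the $i$th query, and that $r$ elements are removed. Each of the $i$ queried dimensions contributes at least $1/r$ to this sum. Hence
$$i\le 2dH_g\,\frac rm\le 2dH_g\,(H_m-H_{m-r}).$$
Summed over the iterations that end in line 6, these bounds give at most $2dH_g^2$. ∎

### 4.2 Procedure Promote

Call a list $L(x)$ *complete* if its members precede $x$ and sweep $x$, and $x$ reaches every element outside $L(x)$. Promote tests whether a member $x$ of $L(y)$ can take over the paths that start at $y$. If the test fails, it produces a path from $y$ to $x$.

**Algorithm 2: Promote$(y,C)$**

```
1  for x ∈ L(y), in order, do
2      compare x with every c ∈ C in all dimensions
3      for z ∈ L(x) do
4          take a path of length at most 2 from y to z,
               with first arc y →_j p
5          compare x with p in dimension j
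6      if x won all these comparisons then return x
7  return y
```

**Lemma 4.2.** *Suppose that the lists of $y$ and of all members of $L(y)$ are complete and have size at most $\beta$. Let $C$ be a set of elements after $y$, all swept by $y$. Then Promote returns $y$ or an earlier element, and the returned element sweeps all of $C$ and reaches all of $\mathcal U$. The cost is at most $\beta(d|C|+\beta)$.*

*Proof.* We show by induction that, when the iteration for $x$ starts, $y$ reaches every element before $x$. By completeness, it suffices to show that $y$ reaches each rejected member of $L(y)$.

Given this property for $x$, the path in line 4 exists, because $z$ precedes $x$. It has at least one arc, since $z\ne y$. Also $p\ne x$, since $x$ sweeps $y$. Thus every comparison in lines 2 and 5 is between $x$ and an element that $y$ has beaten in the same dimension. If $x$ loses one of them, then $y$ reaches $x$, and the induction continues.

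If $x$ wins them all, then it sweeps $C$. Replacing $y$ by $x$ on the paths of line 4 shows that $x$ reaches all of $L(x)$, and hence all of $\mathcal U$. If every $x$ is rejected, then $y$ reaches all of $L(y)$, and hence all of $\mathcal U$.

There are at most $\beta$ iterations, each of cost at most $d|C|+\beta$. ∎

### 4.3 Algorithm ShortLists

Set
$$g=\lceil\sqrt n\ln n\rceil,\qquad \eta=\frac{\ln n}{\sqrt n},\qquad \beta=6\sqrt n .$$
Note that $g\le n$ and $0<\eta<1$. Each element is *alive* or *dead* and has a weight $w(x)$. Let $w(C)=\sum_{c\in C}w(c)$, and let $\Phi$ be the current total weight of the alive elements. We use two operations.

- **Accept$(s,v)$**, where $s=v$ or $s$ precedes $v$. Add $s$ to $\mathcal S$. Compare $s$ in all dimensions with each alive element after $v$, and kill those of them that it sweeps.
- **Turn$(y,C,v)$**. If $w(C)\ge\Phi/\sqrt n$, the turn is *heavy*: execute Accept(Promote$(y,C),v$). Otherwise the turn is *light*: multiply the weight of each member of $C$ by $1+\eta$.

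**Algorithm 3: ShortLists**

```
Data: U        Result: S
1   order U with 2-Sort in dimension 1
2   S ← ∅; make every x alive, with L(x) ← ∅ and w(x) ← 1
3   for y ∈ U, in order: if y is alive and |S| < g then Accept(y, y)
4   if every alive element is in S then return S
5   cut the order into consecutive blocks of size g (the last may be smaller)
6   for each block G, in order, do
7       compare all pairs of G in all dimensions
8       for y ∈ G, in order, if y is alive, do
9           C ← the alive elements of G after y that y sweeps
10          add y to L(c) for every c ∈ C;  Turn(y, C, y)
11      for each alive c after G do
12          L(c) ← L(c) ∪ Scan(c, alive elements of G)
13      for each alive y ∈ G do
14          Turn(y, {alive c after G : y ∈ L(c)}, last element of G)
15  for each alive c, in order, do
16      compare c with rep(y) in all dimensions, for every y ∈ L(c)
17      if one of these elements rep(y) sweeps c then rep(c) ← rep(y)
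18      else add c to S;  rep(c) ← c
19  return S
```

Call an element *settled* from the moment that line 8 finds it alive. From then on its list does not change. It also never dies, because all subsequent calls to Accept kill only elements after it. Every member of every list is settled, and so is the first argument of every turn. At line 15, all alive elements are settled.

**Lemma 4.3.** *Throughout the execution:*

1. *every alive element reaches every dead element;*
2. *the list of every settled element is complete;*
3. *at most $3\sqrt n\ln n$ turns are heavy, settled elements have lists of size at most $\beta$, and all lists have size at most $\beta+g$.*

*Proof.* (1) Suppose that Accept$(s,v)$ kills $z$ and leaves $x$ alive. If $x$ is not after $v$, then it precedes $z$, so it reaches $z$ by Lemma 3.3. Otherwise $x$ beats $s$ in some dimension. Since $s$ sweeps $z$, again $x$ reaches $z$.

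(2) Let $x$ be settled. By construction, the members of $L(x)$ precede and sweep $x$. The element $x$ reaches later elements by Lemma 3.3, and dead elements by (1). Consider an alive element $z\notin L(x)$ before $x$. If $z$ lies in an earlier block, then $x$ reaches it by line 12 and Lemma 4.1. If $z$ lies in the block of $x$, then lines 7–10 show that $x$ beats $z$ in some dimension.

(3) By (2), the correctness part of Lemma 4.2 applies to every heavy turn; that part does not depend on the sizes of the lists. So a heavy turn kills all of $C$, and multiplies $\Phi$ by at most $1-1/\sqrt n$. A light turn multiplies $\Phi$ by at most $1+\eta/\sqrt n=1+(\ln n)/n$.

There are at most $2n$ turns, initially $\Phi=n$, and the first element of the order never dies. At any moment by which $F$ heavy turns have been completed, we therefore have
$$1\le\Phi\le n^3e^{-F/\sqrt n}.$$
This gives $F\le3\sqrt n\ln n$. It also shows that no weight exceeds $n^3$. Since $\ln(1+\eta)\ge\eta/2$, each weight is multiplied at most $6(\ln n)/\eta=\beta$ times.

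Every insertion of an element $y$ into $L(c)$ is followed by a corresponding turn of $y$, in line 10 or line 14. If $c$ is alive after that turn, then the turn was light and multiplied $w(c)$. A settled element has survived the turns of all its entries, so it has at most $\beta$ entries. Any other element has at most $g$ further entries, all from a single block. ∎

**Theorem 4.4.** *For every $d\ge1$, ShortLists is deterministic, 1-covering, and 2-succinct. If its output has size $k$, its cost is*
$$O\big(n^{3/2}+dn\min\{k,\sqrt n\log n\}\big).$$
*In particular, its cost is always $O(dn^{3/2}\log n)$.*

*Proof.* We first verify the hypotheses of Lemma 3.1.

*Covering.* Every dead element is swept by a member of $\mathcal S$. This suffices if the algorithm returns in line 4. In line 16, each $y\in L(c)$ is alive and precedes $c$, so $\mathrm{rep}(y)$ is already defined. By induction, $\mathrm{rep}(c)$ belongs to $\mathcal S$, and either equals $c$ or precedes and sweeps $c$.

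*Succinctness.* Elements enter $\mathcal S$ in three ways.

- An element accepted in line 3 reaches all later elements and all dead elements. Each earlier alive element has been accepted and has failed to sweep it, so it reaches these too.
- An element accepted in a heavy turn reaches all of $\mathcal U$ by Lemma 4.2.
- Let $c$ be added in line 18, and let $y\in L(c)$. Then $c$ beats $\mathrm{rep}(y)$ in some dimension, and $\mathrm{rep}(y)$ equals or sweeps $y$. So $c$ reaches $y$. As $L(c)$ is complete, $c$ reaches all of $\mathcal U$.

*Cost.* If the algorithm returns in line 4, then $k\le g$ and the cost is at most $4n^{3/2}+kdn$. Otherwise $k\ge g$, and it suffices to prove the bound $O(dn^{3/2}\log n)$.

Let $F\le3\sqrt n\ln n$ be the number of heavy turns. Their sets $C$ are pairwise disjoint, because each is killed in its turn. There are at most $2n/g$ blocks. Lemmas 4.1–4.3 give the following bounds.

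| Step | Cost at most |
|---|---|
| Lines 1–3 | $4n^{3/2}+dng$ |
| Line 7 | $dng$ |
| All calls to Scan | $n\cdot(2n/g)\cdot2dH_g^2+dn(\beta+g)$ |
| All calls to Promote | $dn\beta+F\beta^2$ |
| Accept in heavy turns | $Fdn$ |
| Line 16 | $dn\beta$ |

Each entry is $O(dn^{3/2}\log n)$. ∎

The output of ShortLists may differ from that of SingleDim, and one output point may sweep another. Covering and succinctness both allow this. The output-dependent bound of [5, Theorem 5.2] assumes an output without dominated points, and so does not apply here.

## 5 LOWER BOUNDS

Our adversaries use two disjoint sets $A,B\subseteq\mathcal U$. They force the algorithm to output all of $A$, and they make it expensive for every element of $A$ to reach every element of $B$. By Lemma 3.2, they need not maintain numerical values.

Elements outside $A\cup B$ lose every comparison against $A\cup B$. They lie on no path that ends in $A\cup B$, and we ignore them. Answers that we leave unspecified are arbitrary.

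### 5.1 An Adversary That Limits Short Paths

To prevent $t$ from sweeping $s$, an adversary must eventually let $s$ beat $t$. The next strategy delays this win, and places it in a dimension where it creates few paths.

**Lemma 5.1.** *Let $X,Y$ be disjoint sets, let $h\ge1$ be an integer, and let $K\ge1$. Queries on $X\cup Y$ in $h$ dimensions can be answered so that the following hold after any number $Q$ of queries.*

1. *No $t\in Y$ has beaten an element $s\in X$ in all $h$ dimensions.*
2. *There is a set $Z$ with $|Z|\le4Q/(hK)$ such that $s$ reaches $t$ for at most $Q(1+34K/h)$ pairs $(s,t)\in(X\setminus Z)\times(Y\setminus Z)$.*

*Proof.* Each element $x$ has a load $\ell_j(x)$ in each dimension, initially zero. The element is *idle* while $\sum_j\ell_j(x)<hK$, and *busy* afterwards. Dimension $j$ is *full* for $x$ if $\ell_j(x)\ge8K$. A query in dimension $j$ is answered according to the state just before it.

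- *Internal queries.* Within $X$, a busy element beats an idle one. Within $Y$, an idle element beats a busy one. In every query within $X$ or within $Y$, each idle participant gains load 1 in dimension $j$.
- *Cross queries.* For $s\in X$ and $t\in Y$, the element $s$ wins exactly when it has not yet beaten $t$, this is at least the $\lceil h/2\rceil$th query on the pair, and $j$ is full for neither of them. We then call the arc $s\to_j t$ a *witness*, and each idle participant gains load $h$ in dimension $j$.

Only idle elements gain load, so the total load of an element stays below $hK+h\le2hK$. Hence fewer than $h/4$ dimensions ever become full for it. If a pair is queried in all $h$ dimensions, more than $h/2$ of its queries have index at least $\lceil h/2\rceil$. One of these is in a dimension that is full for neither element, so the pair receives a witness. This proves (1).

Let there be $Q_1$ internal queries, $Q_2$ cross queries, and $W$ witnesses. Then $W\le2Q_2/h$, and the sum of all loads is at most $2Q_1+2hW\le4Q$. Let $Z$ be the final set of busy elements, so that $|Z|\le4Q/(hK)$.

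A path of length at most 2 from $s\in X\setminus Z$ to $t\in Y\setminus Z$ is either a witness, or has the form $s\to_j x\to_j t$ with one witness and one internal arc. In the second case, $x$ was idle when the internal query was asked. Indeed, either $x\in X$ lost to the idle element $s$, or $x\in Y$ beat the idle element $t$. We count these paths by their later arc.

- *The witness is later.* The internal query contributed 1 to $\ell_j(x)$, and $\ell_j(x)<8K$ just before the witness. So each witness completes at most $8K$ such paths at each of its two endpoints.
- *The internal arc is later.* Every earlier witness at $x$ in dimension $j$ added $h$ to $\ell_j(x)$, and was created while $\ell_j(x)<8K$. So each internal arc completes at most $1+8K/h$ such paths.

The number of paths is at most
$$W(1+16K)+Q_1\Big(1+\frac{8K}h\Big)\le\frac{34K}{h}Q_2+Q_1\Big(1+\frac{8K}h\Big)\le Q\Big(1+\frac{34K}h\Big).\qquad∎$$

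### 5.2 Optimal Accuracy

**Theorem 5.2.** *Let $n\ge8$, $d\ge2$, $a<2$, and $b<3$. Every deterministic algorithm of accuracy $(a,b)$ performs $\Omega(dn^{3/2})$ comparisons in the worst case. The implied constant is absolute.*

*Proof.* By Lemma 3.2, an element that nobody sweeps belongs to the output, and must therefore reach all of $\mathcal U$. In both cases below, we ensure that no element of $A$ is swept. Let $Q$ be the cost of the run.

**Case 1: $d\le3\sqrt n$.** Take $|A|=|B|=N=\lfloor n/2\rfloor$. In the first $h=d-1$ dimensions, use Lemma 5.1 with $X=A$, $Y=B$, and $K=\sqrt N$. In dimension $d$, elements of $B$ beat elements of $A$, and a pair within $A$ receives the opposite of its answer in dimension 1. If necessary, the adversary obtains that answer by submitting the query to the strategy itself. The strategy receives at most $Q$ queries.

No element of $A$ sweeps another, and by Lemma 5.1(1) no element of $B$ sweeps an element of $A$. So every $s\in A$ must reach every $t\in B$. This can happen only in the first $h$ dimensions.

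If $|Z|\ge N/2$, then $Q\ge hN^{3/2}/8$. Otherwise Lemma 5.1(2), together with $h\le6\sqrt N$, gives
$$\frac{N^2}4\le Q\Big(1+\frac{34\sqrt N}h\Big)\le\frac{40\,Q\sqrt N}{h}.$$
Either way, $Q\ge hN^{3/2}/160=\Omega(dn^{3/2})$.

**Case 2: $d>3\sqrt n$.** By Bertrand's postulate, there is a prime $q$ with $\sqrt{n/8}\le q\le\sqrt{n/2}$. Let $A$ be the $q^2$ points of the plane $\mathbb F_q^2$, and let $B$ be its $q^2$ nonvertical lines. A *flag* is a pair $(s,t)\in A\times B$ with $s\in t$. There are $q^3$ flags. We use $2q$ *auxiliary* dimensions and $h=d-2q\ge d/2$ *main* dimensions.

*Auxiliary dimensions.* Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. There is one dimension for each slope $\mu$ and each sign $\sigma\in\{-1,1\}$. It is answered by a fixed total order that extends the following real scores:

- the point $(x,y)$ has score $\sigma\cdot((y-\mu x)\bmod q)$;
- the line $y=\mu x+\lambda$ has score $\sigma\lambda+1/2$;
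- every line of another slope has score $q$.

A line is above all its points in every auxiliary dimension. A point off a line is above that line in one of the two dimensions of the line's slope. Two distinct points have different values of $y-\mu x$ for some $\mu$, so each is above the other in some dimension. Consequently, a point can be swept only by a line through it, and it can reach such a line only in a main dimension.

*Main dimensions.* A query in dimension $j$ *touches* at most two flags in that dimension:

- a query between a point and a line through it touches their flag;
- a query between two points touches their two flags on their common line in $B$, if there is one;
- a query between two lines touches their two flags at their common point, if there is one.

When a flag is touched in the last main dimension $j$ in which it was still untouched, it is *released at $j$*. This happens before the query is answered. Thus whether a flag is ever released at $j$ is decided at its first touch in dimension $j$.

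The answers in dimension $j$ are as follows. A point beats a line exactly when they form a flag released at $j$. If a query between two points touches exactly one flag released at $j$, the point of that flag wins. If a query between two lines touches exactly one flag released at $j$, the line of that flag loses.

Suppose that a point and a line through it are compared in all main dimensions. Then their flag is released at some $j$, and the point wins in dimension $j$. Hence no point is swept, and $s$ must reach $t$ for every flag $(s,t)$.

We claim that this requires every flag to be released. Suppose that $(s,t)$ is never released. Then there is no arc from $s$ to $t$.

If $s\to_j s'\to_j t$ for a point $s'$, then $(s',t)$ is a flag released at $j$. The common line of $s$ and $s'$ is $t$, so their comparison in dimension $j$ touched $(s,t)$ and $(s',t)$. The second flag had been released by the time of the answer, and the first had not. So $s'$ won, a contradiction.

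Likewise, if $s\to_j t'\to_j t$ for a line $t'$, then $(s,t')$ is a flag released at $j$. The comparison of $t'$ and $t$ touched it together with $(s,t)$, so $t'$ lost, again a contradiction.

All $q^3$ flags are therefore touched in all $h$ main dimensions. Hence $Q\ge hq^3/2=\Omega(dn^{3/2})$. ∎

### 5.3 Arbitrary Covering

From dimension three onwards, the exponent $3/2$ persists however much the covering guarantee is relaxed.

**Theorem 5.3.** *Let $d\ge3$, $b<3$, and $a<\infty$, and put $D=\min\{d,n\}$. In the worst case, every deterministic algorithm of accuracy $(a,b)$ performs at least*
$$\frac{n^{3/2}}{312}\cdot\max\Big\{1,\ \sqrt D\;2^{-5\sqrt{\log_2D}}\Big\}$$
*comparisons.*

*Proof.* We first derive a bound from a combinatorial structure, and then construct the structure. Let $V$ be a set of $r\le n/2$ *types*. Suppose that at most $d-2$ rectangles $V_j\times V'_j$ cover $V\times V$, and that a set $P\subseteq V\times V$ has two properties:

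- each cell of $P$ lies in exactly one rectangle;
- within a rectangle, no two cells of $P$ share a row or a column.

Let each of $A$ and $B$ contain $m=\lfloor n/(2r)\rfloor\ge n/(4r)$ elements of every type. For rectangle $j$, let $X_j\subseteq A$ and $Y_j\subseteq B$ consist of the elements with types in $V_j$ and $V'_j$, respectively. Dimension $j$ has four tiers, from highest to lowest:
$$B\setminus Y_j,\qquad X_j,\qquad Y_j,\qquad A\setminus X_j .$$
A higher tier always beats a lower one. On $X_j\cup Y_j$, use Lemma 5.1 with $h=1$ and $K=\sqrt m$. By part (1) of that lemma, this agrees with the tiers. The remaining dimensions follow fixed total orders with $B$ above $A$, and two of them order $A$ oppositely.

For $s\in A$ and any $x\ne s$, some dimension has no path at all from $x$ to $s$. For $x\in A$, take one of the two opposite orders. For $x\in B$, take a rectangle that contains the pair of types of $(s,x)$. By Lemma 3.2, all of $A$ is output, and every $s\in A$ reaches every $t\in B$.

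Consider the $|P|m^2$ pairs $(s,t)\in A\times B$ whose types form a cell of $P$. A path from $s$ to $t$ can exist only in the dimension $j$ of the unique rectangle that contains this cell, and it stays within $X_j\cup Y_j$. Each element belongs to at most $m$ of the pairs of rectangle $j$. If dimension $j$ receives $Q_j$ queries, Lemma 5.1(2) bounds the number of its pairs by
$$\frac{4Q_j}{\sqrt m}\cdot m+Q_j(1+34\sqrt m)\le39\,Q_j\sqrt m .$$
Summing over $j$, the total cost satisfies
$$Q\ge\frac{|P|m^{3/2}}{39}\ge\frac{n^{3/2}}{312}\cdot\frac{|P|}{r^{3/2}}.\tag{$*$}$$

One type, one rectangle, and $|P|=1$ give $Q\ge n^{3/2}/312$. This proves the first term of the maximum, and the whole theorem when $D<16$.

For $D\ge16$, let $\kappa=\lfloor\sqrt{\log_2D}\rfloor-1\ge1$ and $V=\{1,\dots,2^\kappa\}^\kappa$, so that $r=2^{\kappa^2}$. Squared Euclidean distances in $V$ take at most $\kappa4^\kappa\le8^\kappa$ values. Hence, for some $\Delta$, the set
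$$P=\{(u,v)\in V\times V:\|u-v\|^2=\Delta\}$$
has at least $r^2/8^\kappa$ cells.

For each $z\in V+V$, take the rectangle $W_z\times W_z$, where $W_z=\{u\in V:\|2u-z\|^2\le\Delta\}$. A cell $(u,v)\in P$ lies in the rectangle of $z=u+v$. Conversely, if it lies in the rectangle of $z$, the parallelogram law gives
$$4\|u+v-z\|^2=2\|2u-z\|^2+2\|2v-z\|^2-4\|u-v\|^2\le0,$$
so $z=u+v$. This proves both required properties of $P$. Cover the cells outside $P$ with the $r$ rectangles $\{u\}\times\{v:(u,v)\notin P\}$, which contain no cell of $P$.

The number of rectangles is at most $(2^\kappa+1)r\le2^{(\kappa+1)^2}-2\le d-2$, and $2r\le D\le n$. Finally, $\kappa^2\ge\log_2D-4\sqrt{\log_2D}$, so
$$\frac{|P|}{r^{3/2}}\ge\frac{\sqrt r}{8^\kappa}\ge\sqrt D\;2^{-5\sqrt{\log_2D}}.$$
Substituting into $(*)$ completes the proof. ∎

For each fixed $\varepsilon>0$, this bound is asymptotically larger than $dn^{4/3}$ throughout the range $3\le d\le n^{1/3-\varepsilon}$. SortedDims [5] has accuracy $(2,2)$ and cost at most $4dn^{3/2}$, which gives the following.

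**Corollary 5.4.** *For fixed $d\ge3$, $2\le a<\infty$, and $2\le b<3$, the optimal worst-case deterministic cost of accuracy $(a,b)$ is $\Theta(n^{3/2})$.*

## 6 CONCLUSION AND FUTURE WORK

For every $d\ge2$, the deterministic cost of a skyline of optimal accuracy lies between $\Omega(dn^{3/2})$ and $O(dn^{3/2}\log n)$. In every fixed dimension $d\ge3$, relaxing the covering to 2, or to any larger constant, gives cost $\Theta(n^{3/2})$.

We do not know whether the logarithmic factor is necessary. For accuracy $(2,2)$, our results leave open the cases $d\le2$ and the exact dependence on a growing $d$. Finally, we have optimized only the number of comparisons. Reducing the latency of ShortLists and evaluating it with real workers are left for future work.
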